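\documentclass[preprint,1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Vc}{\mathcal{V}}

\begin{document}
\begin{frontmatter}

\title{Nonlinear Observer Design in Discrete-time Systems: LMIs that Converge to the Optimal Worst-case $\mathcal{H}_\infty$ Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies $\mathcal{H}_\infty$ observers for discrete-time systems with slope-bounded nonlinearities in the dynamics and the output, and with an arbitrary known additive input. Let $\mu^\star$ be the best attenuation level of any strictly causal estimator that knows the nonlinearities, in the worst case over all nonlinearities with the given slope bounds. Existing linear matrix inequality (LMI) conditions only bound $\mu^\star$ from above. We construct finite LMIs whose optimal values converge to $\mu^\star$. Every feasible solution guarantees a finite-dimensional observer for each plant of the class, and there is one plant on which no estimator beats the limit. The LMIs are indexed by trees of trajectories, and their size grows rapidly. We also give simpler vertex LMIs that are necessary and sufficient for full-order observers of arbitrary form with a common strict quadratic Lyapunov function. In these LMIs the gain may depend on the unmeasured slopes. Exact examples show that each of the two conditions can be feasible when no constant-gain Luenberger design exists.
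\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An observer reconstructs the state of a plant from its inputs and outputs. Its $\mathcal{H}_\infty$ attenuation level measures how much disturbance energy reaches the estimation error. For linear plants, the best level is determined by Riccati equations or LMIs. For Lipschitz nonlinear plants, the approaches closest to this paper are:
\begin{enumerate}[a)]
\item constant-gain observers designed by the linear parameter varying (LPV) method or with matrix multipliers~\cite{ZB13,MAZ24,Mohite};
\item observers based on the circle criterion, quadratic constraints or additional output injection~\cite{AK01,Ibrir,AC11,Z17,CD19}, with recent developments in~\cite{Annabi,BB26};
\item moving horizon estimators certified by LMIs~\cite{Schiller};
\item information-state methods for nonlinear $\mathcal{H}_\infty$ problems~\cite{JB95}.
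\end{enumerate}
The LMIs in a)--c) are sufficient conditions. The conditions in d) are also necessary, but they are infinite-dimensional. Limits on all causal estimators have been studied for finite families of linear models~\cite{Kjellqvist}.

Our starting point is the work of Mohite~\cite{Mohite}, which gives two multiplier-based LMIs for a Luenberger observer with a quadratic Lyapunov function. They use only the system matrices and the slope bounds. Their conclusion therefore concerns every nonlinearity with these bounds and every known input. Let $\mu^\star$ be the infimum of the levels that can be guaranteed in this generality when the estimator is any function of past data and may be tailored to the nonlinearities. We obtain two results.

Theorem~\ref{thm:1} keeps the quadratic Lyapunov function and removes the conservatism due to the form of the full-order observer. The vertex LMIs may be solved with a separate gain for each slope region, although the slopes are not measured, and the resulting condition is necessary and sufficient.

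Theorem~\ref{thm:2}, the main result, removes the remaining conservatism. It gives finite LMIs whose values converge to $\mu^\star$. Hence no other multiplier, Lyapunov function or observer structure can certify, from the same data, a level below their limit. To our knowledge, no earlier LMI condition for this class has that property. The LMIs compare many trajectories at once. Section~\ref{sec:ex3} shows that the usual comparison of two trajectories can underestimate $\mu^\star$ by a factor proportional to the state dimension. We do not claim that the LMIs of Theorem~\ref{thm:2} are practical at high accuracy, or that they are optimal for one particular plant or for restricted inputs.

Several ingredients are known. We use the extension theorems of McShane and Kirszbraun~\cite{McShane,Kirszbraun}, and least favourable priors, which appear in causal estimation in~\cite{NW}. The necessity of contraction along output level sets is known in continuous time~\cite{SP12}. Replacing a function class by interpolation inequalities is the principle of performance estimation~\cite{THG}. We also use the averaging of staggered horizons~\cite{Lin}, a summation argument of Datko's type~\cite{Datko}, and copositivity tests by subdivision~\cite{BD08}.

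Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves the two theorems. Special cases and implementation are discussed in Section~\ref{sec:com}, examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Nomenclature and Prerequisites}\label{sec:pre}

\subsection{Notations}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\|z\|_P^2=z^\top Pz$. The identity matrix is $\I$, and $e_s(i)$ is the $i$th canonical vector of $\R^s$. Inequalities between symmetric matrices refer to the semidefinite order, and $\star$ marks a block fixed by symmetry. The vertex set of a box $\Theta$ is $\operatorname{vert}\Theta$. Expectation is denoted by $\Ex$. All probability measures below have finite support.

\subsection{Preliminaries}

\begin{lem}[McShane~\cite{McShane}]\label{lem:mcshane}
Let $\varphi$ be a seminorm on $\R^n$ and let $X\subset\R^n$ be nonempty. Suppose that $h:X\to\R$ satisfies $|h(x)-h(x')|\le\varphi(x-x')$. Then $x\mapsto\inf_{x'\in X}\{h(x')+\varphi(x-x')\}$ extends $h$ to $\R^n$ with the same bound.
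\end{lem}

\begin{lem}[Kirszbraun~\cite{Kirszbraun}]\label{lem:kirsz}
A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same Lipschitz constant.
\end{lem}

The next lemma is a form of the least favourable prior principle that needs no regularity.

\begin{lem}\label{lem:minimax}
Let $\mathcal S$ be a set and $b:\mathcal S\to\R$. For $k=1,\dots,T$, let $h_k$ be any map on $\mathcal S$, let $z_k:\mathcal S\to\R^n$, and let $W_k\ge\I$. Assume that every finitely supported probability on $\mathcal S$ satisfies
\begin{equation}\label{eq:prior}
\sum_{k=1}^T\Ex\big\|z_k-\Ex[z_k\mid h_k]\big\|_{W_k}^2\le\Ex\, b .
\end{equation}
Then there are maps $\chi_1,\dots,\chi_T$ such that
\begin{equation}\label{eq:pointwise}
\sum_{k=1}^T\big\|z_k(s)-\chi_k(h_k(s))\big\|_{W_k}^2\le b(s)\qquad\forall s\in\mathcal S .
\end{equation}
\end{lem}

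\begin{proof}
Suppose first that $\mathcal S$ is finite. Restrict the finitely many unknown vectors $\chi_k(h)$ to a closed ball containing all $z_k(s)$. Take the left side of~\eqref{eq:pointwise} minus the right side, and average it under a probability $\pi$. The result is continuous, convex in $\chi$ and linear in $\pi$. For fixed $\pi$ it is minimized by the conditional means, and the minimum is nonpositive by~\eqref{eq:prior}. The minimax theorem~\cite{Sion} gives one $\chi$ for which it is nonpositive for all $\pi$. This is~\eqref{eq:pointwise}.

For general $\mathcal S$, point masses show that $b\ge0$. For each value $h$ of $h_k$, choose $s_{k,h}$ with $h_k(s_{k,h})=h$. Let $B_{k,h}$ be the closed ball with centre $z_k(s_{k,h})$ and radius $b(s_{k,h})^{1/2}$. The product of these balls is compact, and each $s$ defines a closed subset of it through~\eqref{eq:pointwise}.

Given a finite $\mathcal S_0\subset\mathcal S$, solve~\eqref{eq:pointwise} on the finite set $\mathcal S_0\cup\{s_{k,h_k(s)}:s\in\mathcal S_0,\ k\le T\}$. Since $W_k\ge\I$, the vectors $\chi_k(h_k(s))$, $s\in\mathcal S_0$, lie in their balls. Set all other unknowns equal to the centres. Thus the closed subsets have the finite intersection property, and so they have a common point.
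\end{proof}

\section{Problem statement}\label{sec:prob}

Consider the plant
\begin{equation}\label{eq:plant}
\begin{split}
x_{k+1}&=Ax_k+Gf(x_k)+u_k+E\omega_k,\\
y_k&=Cx_k+Fg(x_k)+D\omega_k,
\end{split}
\end{equation}
with state $x_k\in\R^n$, known input $u_k\in\R^n$, output $y_k\in\R^p$ and disturbance $\omega_k\in\R^q$. Given row vectors $F_{ij}$ and $G_{ij}$, define the seminorms
\[
\varphi_i(z)=\sum_{j=1}^{\bar n}|F_{ij}z|\quad(i\le m),\qquad
\psi_i(z)=\sum_{j=1}^{\bar p}|G_{ij}z|\quad(i\le r).
\]
The class $\mathcal C$ consists of all pairs $f:\R^n\to\R^m$, $g:\R^n\to\R^r$ such that
\begin{equation}\label{eq:class}
|f_i(x)-f_i(x')|\le\varphi_i(x-x'),\qquad |g_i(x)-g_i(x')|\le\psi_i(x-x').
\end{equation}

\begin{remark}\label{rem:class}
This is the class of~\cite{Mohite} in centred form. There, $f_i$ is a function of $F_ix$ whose slope in its $j$th argument lies in a given interval. Move the midpoints of the intervals into $A$, and let $F_{ij}$ be the $j$th row of $F_i$ times the half-length. This gives~\eqref{eq:class}. Conversely, a function satisfying~\eqref{eq:class} factors through $F_ix$, and Lemma~\ref{lem:mcshane} extends the factor to $\R^{\bar n}$ with the same slope bounds. The same holds for $g$ and $C$. The input term $B_1u_k$ of~\cite{Mohite} is our $u_k$, and $B_2u_k$ has been subtracted from the output. Neither $B_1$ nor $B_2$ occurs in the LMIs of~\cite{Mohite}.
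\end{remark}

An \emph{estimator} is any sequence of maps
\[
(\hat x_0,u_0,y_0,\dots,u_{k-1},y_{k-1})\mapsto\hat x_k,\qquad k\ge1,
\]
where $\hat x_0$ is an initial guess. The maps may depend on $f$ and $g$. Put $e_k=x_k-\hat x_k$. The estimator \emph{attains} $(\mu,\nu)$, with $\mu\ge0$, if
\begin{equation}\label{eq:hinf}
\sum_{k=0}^{T}\|e_k\|^2\le\mu\sum_{k=0}^{T-1}\|\omega_k\|^2+\nu\|e_0\|^2
\end{equation}
for all $T\ge0$, $x_0$, $\hat x_0$, $u$ and $\omega$. By causality, this is equivalent to the $\mathcal H_\infty$ criterion $\|e\|_{\mathcal L_2}^2\le\mu\|\omega\|_{\mathcal L_2}^2+\nu\|e_0\|^2$ of~\cite{Mohite}. Taking $T=0$ shows that $\nu\ge1$.

Let $\mu_{\rm opt}(f,g)$ be the infimum of the $\mu$ for which some estimator attains $(\mu,\nu)$ with some finite $\nu$, where $\inf\emptyset=\infty$. Define
\begin{equation}\label{eq:mustar}
\mu^\star=\sup_{(f,g)\in\mathcal C}\mu_{\rm opt}(f,g).
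\end{equation}
The objective is to find LMIs such that:
\begin{enumerate}
\item feasibility guarantees, for every plant in $\mathcal C$, an observer that satisfies~\eqref{eq:hinf} and converges exponentially when $\omega=0$;
\item every level $\mu>\mu^\star$ can be certified in this way.
\end{enumerate}

\section{Main result}\label{sec:main}

We first keep the Lyapunov function $V(e)=\|e\|_P^2$. For $\theta\in\Theta_f=[-1,1]^{m\bar n}$ and $\eta\in\Theta_g=[-1,1]^{r\bar p}$, let
\begin{align*}
\mathbb A(\theta)&=\Big[\,A+\textstyle\sum_{i,j}\theta_{ij}Ge_m(i)F_{ij}\quad E\,\Big],\\
\mathbb C(\eta)&=\Big[\,C+\textstyle\sum_{i,j}\eta_{ij}Fe_r(i)G_{ij}\quad D\,\Big],
\end{align*}
and let $\Xi=\text{block-diag}(P-\I,\mu\I)$. For $s=(x,\omega)$, put
\[
\Psi(s)=Ax+Gf(x)+E\omega,\qquad \mathcal Y_y=\{s:Cx+Fg(x)+D\omega=y\}.
\]
By~\eqref{eq:class}, for any $s,s'\in\mathcal Y_y$ there are $\theta\in\Theta_f$ and $\eta\in\Theta_g$ with
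\begin{equation}\label{eq:diff}
\Psi(s)-\Psi(s')=\mathbb A(\theta)(s-s'),\qquad\mathbb C(\eta)(s-s')=0 .
\end{equation}

\begin{theorem}\label{thm:1}
Let $P>\I$ and $\mu>0$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item There is $\varepsilon>0$ such that every plant in $\mathcal C$ has an observer $\hat x_{k+1}=\Phi(\hat x_k,u_k,y_k)$ satisfying, for all $x_k,\hat x_k,u_k,\omega_k$,
\begin{equation}\label{eq:diss}
V(e_{k+1})-V(e_k)+\|e_k\|^2-\mu\|\omega_k\|^2\le-\varepsilon\big(\|e_k\|^2+\|\omega_k\|^2\big).
\end{equation}
\item $\|\mathbb A(\theta)z\|_P<\|z\|_\Xi$ for all $\theta\in\Theta_f$, $\eta\in\Theta_g$ and nonzero $z\in\ker\mathbb C(\eta)$.
\item There are a subdivision of $\Theta_g$ into finitely many boxes $\Theta_g^\ell$ and matrices $R_{\theta\ell}\in\R^{p\times n}$ such that
\begin{equation}\label{eq:LMI1}
\begin{bmatrix}-\Xi&\mathbb A(\theta)^\top P-\mathbb C(\eta)^\top R_{\theta\ell}\\ \star&-P\end{bmatrix}<0
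\end{equation}
for all $\ell$, $\theta\in\operatorname{vert}\Theta_f$ and $\eta\in\operatorname{vert}\Theta_g^\ell$.
\end{enumerate}
In that case every sufficiently fine subdivision works in (iii), and the observer attains $(\mu,\lambda_{\max}(P))$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Take the linear plant with slopes $\theta,\eta$, and let $\hat x_k=0$, $u_k=0$ and $z\in\ker\mathbb C(\eta)$. Both choices $(x_k,\omega_k)=\pm z$ give $y_k=0$. Hence
\[
\|\pm\mathbb A(\theta)z-\Phi(0,0,0)\|_P^2\le\|z\|_\Xi^2-\varepsilon\|z\|^2 .
\]
Averaging over the sign gives (ii).

(ii)$\Rightarrow$(i). The set of $(\theta,\eta,z)$ with $\|z\|=1$ and $\mathbb C(\eta)z=0$ is compact. So (ii) remains true with $\Xi_\varepsilon=\Xi-\varepsilon\I>0$ for some $\varepsilon>0$. By~\eqref{eq:diff}, the restriction of $\Psi$ to $\mathcal Y_y$ is nonexpansive from $\|\cdot\|_{\Xi_\varepsilon}$ to $\|\cdot\|_P$. Lemma~\ref{lem:kirsz} gives a nonexpansive extension $\Psi_y$ to $\R^{n+q}$. Define
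\begin{equation}\label{eq:obs1}
\hat x_{k+1}=\Psi_{y_k}(\hat x_k,0)+u_k .
\end{equation}
Since $(x_k,\omega_k)\in\mathcal Y_{y_k}$, we have $e_{k+1}=\Psi_{y_k}(x_k,\omega_k)-\Psi_{y_k}(\hat x_k,0)$. Thus $V(e_{k+1})\le\|(e_k,\omega_k)\|_{\Xi_\varepsilon}^2$, which is~\eqref{eq:diss}. Summing over $k$ and using $P>\I$ gives~\eqref{eq:hinf}.

(ii)$\Rightarrow$(iii). Fix $\eta_0\in\Theta_g$, and let $\mathbb P$ be the $\Xi$-orthogonal projector onto $\ker\mathbb C(\eta_0)$. As $\I-\mathbb P$ vanishes on this kernel, $\I-\mathbb P=\mathbb K\mathbb C(\eta_0)$ for some $\mathbb K$. With $L_\theta=\mathbb A(\theta)\mathbb K$, statement (ii) gives
\[
\|(\mathbb A(\theta)-L_\theta\mathbb C(\eta_0))z\|_P=\|\mathbb A(\theta)\mathbb Pz\|_P<\|z\|_\Xi\qquad(z\ne0).
\]
By Schur's lemma, \eqref{eq:LMI1} holds at $\eta_0$ with $R_{\theta\ell}=L_\theta^\top P$. It persists on a neighbourhood of $\eta_0$ for all vertices $\theta$. These neighbourhoods cover the compact set $\Theta_g$, so every sufficiently small box lies in one of them.

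(iii)$\Rightarrow$(ii). Inequality~\eqref{eq:LMI1} is affine in $\eta$, so it holds on all of $\Theta_g^\ell$. Apply Schur's lemma and restrict to $\ker\mathbb C(\eta)$, where the gain disappears. This proves (ii) at the vertices of $\Theta_f$. Convexity in $\theta$ gives the rest.
\end{proof}

\begin{remark}\label{rem:compare}
With one box and one common matrix $R$, \eqref{eq:LMI1} is the LPV vertex condition, of the type used in~\cite{ZB13}, for the Luenberger gain $L=P^{-1}R^\top$. Both theorems of~\cite{Mohite} are derived, through Young's inequality, as sufficient conditions for this special case or its non-strict version. Let $\mu_{\rm L}$ be the infimum of $\mu$ in this special case, and let $\mu_{\rm Q}$ be the infimum in Theorem~\ref{thm:1}. Then $\mu^\star\le\mu_{\rm Q}\le\mu_{\rm L}$. Section~\ref{sec:ex} shows that each gap can be infinite.
\end{remark}

To reach $\mu^\star$, we replace the pair of points in~\eqref{eq:diff} by a tree of trajectories. Fix a depth $T\ge1$ and a branching number $M\ge2$. The \emph{leaves} are the words $a\in\{1,\dots,M\}^T$. For $0\le k\le T+1$, write $a\equiv_k b$ if $a$ and $b$ have the same first $k-1$ letters. For $k=0,1$, all leaves are equivalent. The equivalence classes are called \emph{$k$-clusters}. They represent trajectories that the estimator cannot distinguish at time $k$.

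A \emph{tree} is a vector $\zeta$ that collects, for all leaves $a$, vectors $x_k^a\in\R^n$ $(0\le k\le T)$ and $\omega_k^a\in\R^q$, $f_k^a\in\R^m$, $g_k^a\in\R^r$ $(0\le k<T)$. With $\Delta z=z^a-z^b$, it must satisfy:
\begin{enumerate}[(T1)]
\item if $k<T$ and $a\equiv_kb$, then $|\Delta f_{k,i}|\le\varphi_i(\Delta x_k)$ and $|\Delta g_{k,i}|\le\psi_i(\Delta x_k)$ for all $i$;
\item if $k<T$ and $a\equiv_{k+1}b$, then
\[
\Delta x_{k+1}=A\Delta x_k+G\Delta f_k+E\Delta\omega_k,\qquad 0=C\Delta x_k+F\Delta g_k+D\Delta\omega_k;
\]
\item $x_k$, $f_k$ and $g_k$ have mean zero on each $k$-cluster, and $\omega_k$ has mean zero on each $(k+1)$-cluster.
\end{enumerate}
We use the normalized norm $|\zeta|^2=M^{-T}\|\zeta\|^2$.

Once the signs of all the numbers $F_{ij}\Delta x_k$ and $G_{ij}\Delta x_k$ are fixed, (T1)--(T3) are homogeneous linear constraints. So the trees form a finite union of polyhedral cones. Intersect these with the cones over the cells of a fine grid on the surface of a cube, and take generators of the pieces. For any $\delta>0$, this produces a \emph{$\delta$-cover}, that is, a finite list of matrices $\Gamma_{T\ell}$ such that:
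\begin{itemize}
\item each column $\gamma$ is a tree with $|\gamma|=1$;
\item two columns of the same matrix satisfy $|\gamma-\gamma'|\le\delta$;
\item every nonzero tree is a nonnegative combination of the columns of one matrix.
\end{itemize}
Fix one such cover for each $T$, $M$ and $\delta$.

For a family $z=(z^a)$ and $1\le k\le T$, let $\Dc_k^W(z)$ be the mean of $\frac12\|z^a-z^b\|_W^2$ over the pairs of leaves that first differ in the $k$th letter. Put $\Dc_0^W=\Dc_1^W$ and $\Dc_k=\Dc_k^{\I}$.

Choose a horizon $N\ge1$. The decision variables are symmetric matrices $P_1,\dots,P_N$ and scalars $\mu_1,\dots,\mu_N$. For each depth $T\le N$, define the symmetric matrix $\Pi_T$ by the quadratic form
\begin{equation}\label{eq:Pi}
\zeta^\top\Pi_T\zeta=\Dc_0^{P_T}(x_0)-\Dc_T^{P_N}(x_T)
+\sum_{k=0}^{T-1}\Big(\mu_{T-k}\Dc_{k+1}(\omega_k)-\Dc_k(x_k)\Big).
\end{equation}
It is affine in the decision variables. With symmetric matrix multipliers $Z_{T\ell}$, consider the finite LMI problem
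\begin{equation}\label{eq:LMI2}
\begin{split}
&\text{minimize }\ \bar\mu=\frac1N\sum_{T=1}^N\mu_T\ \text{ subject to, for all $T\le N$ and all $\ell$,}\\
&P_T\ge\I,\qquad\mu_T\ge0,\qquad\Gamma_{T\ell}^\top\Pi_T\Gamma_{T\ell}-Z_{T\ell}\ge0,\qquad(Z_{T\ell})_{ij}\ge0\ \ \forall i,j .
\end{split}
\end{equation}
Its infimum is denoted by $J(N,M,\delta)$, and equals $\infty$ if the problem is infeasible.

Finally, choose $c\ge1$ such that the inequalities in (T1) imply
\begin{equation}\label{eq:c}
\begin{split}
\|A\Delta x+G\Delta f+E\Delta\omega\|^2&\le c\big(\|\Delta x\|^2+\|\Delta\omega\|^2\big),\\
\|\Delta f\|^2+\|\Delta g\|^2&\le c\|\Delta x\|^2,
\end{split}
\end{equation}
and put $K=5c^2$. This constant depends only on the system data.

\begin{theorem}\label{thm:2}
For the plants~\eqref{eq:plant}--\eqref{eq:class}, with unrestricted known input $u_k\in\R^n$, the following hold.
\begin{enumerate}[(a)]
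\item If~\eqref{eq:LMI2} has a feasible point with value $\bar\mu$, then every plant in $\mathcal C$ has an estimator that attains $(\bar\mu,\max_T\lambda_{\max}(P_T))$. It stores at most $N(2n+p)$ real numbers and a bounded counter.
\item There is a plant $(f^\star,g^\star)\in\mathcal C$ with the following property. If any estimator attains $(\mu,\nu)$ for this plant, then
\begin{equation}\label{eq:rate}
J(N,M,\delta)\le\frac{M}{M-1}\Big(1+\frac{8\nu^2}{N}\Big)\mu+\frac1N
\end{equation}
whenever $M\ge2$ and
\begin{equation}\label{eq:Ndelta}
N\ge1+2\nu\ln(4\nu),\qquad\delta\le\frac{1}{18\nu(\nu+\mu)NK^N}.
\end{equation}
\item $J(N,M,\delta)\ge\mu^\star$ for all $N,M,\delta$, and, in $[0,\infty]$,
\[
\lim_{N\to\infty}J(N,N,N^{-N})=\mu^\star=\mu_{\rm opt}(f^\star,g^\star).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--3 prove (a), Steps 4--7 prove (b), and Step 8 proves (c).

\emph{Step 1: sampling a tree from a prior.}
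Take a feasible point. Every nonzero tree of depth $T\le N$ is $\Gamma_{T\ell}v$ with $v$ entrywise nonnegative. Therefore
\begin{equation}\label{eq:pos}
\zeta^\top\Pi_T\zeta\ge0\qquad\text{for every tree }\zeta .
\end{equation}
Fix a plant and $T\le N$. A \emph{scenario} is a tuple $s=(\xi,x_0,(u_k,\omega_k)_{k<T})$, where $\xi\in\R^n$ is an initial guess. It determines the states, the outputs and the records
\[
h_k(s)=(\xi,u_0,y_0,\dots,u_{k-1},y_{k-1}),\qquad1\le k\le T .
\]
Let $\pi$ be a finitely supported probability on scenarios under which $h_1$ is constant. Attach a random scenario $s^w$ to each word $w$ of length $1,\dots,T$ as follows. Words of length one receive independent samples of $\pi$. Given the scenarios of all words of length at most $j<T$, those of length $j+1$ are drawn independently, and each child of $w$ has the law $\pi(\cdot\mid h_{j+1}=h_{j+1}(s^w))$.

The records are nested, so leaves $a\equiv_kb$ have the same record $h_k$. Hence the values $x_k$, $\omega_k$, $f(x_k)$, $g(x_k)$ of the leaf scenarios satisfy (T1) and (T2). Subtracting the cluster means named in (T3) changes neither these conditions nor~\eqref{eq:Pi}. Thus~\eqref{eq:pos} applies to these values.

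Resampling given a finer record preserves the conditional law given a coarser one. Consequently, every $s^w$ has law $\pi$. Moreover, two leaves that first differ in the $k$th letter are, given their common record $h_k$, independent with law $\pi(\cdot\mid h_k)$. For every function $z$ of the scenario, this yields
\begin{equation}\label{eq:unbiased}
\Ex\,\Dc_k^W(z)=\Ex_\pi\big\|z-\Ex_\pi[z\mid h_k]\big\|_W^2,\qquad1\le k\le T .
\end{equation}

\emph{Step 2: an estimator on one block.}
Put $z_k=x_k$, $W_k=\I$ for $k<T$, $W_T=P_N$, and
\[
b(s)=\|x_0-\xi\|_{P_T-\I}^2+\sum_{k=0}^{T-1}\mu_{T-k}\|\omega_k\|^2 .
\]
Take expectations in~\eqref{eq:pos} and use~\eqref{eq:unbiased}. The variance of $x_0$ is at most its second moment about $\xi$, and the mean conditional variance of $\omega_k$ is at most $\Ex_\pi\|\omega_k\|^2$. Since $P_T\ge\I$ and $\mu_{T-k}\ge0$, we obtain~\eqref{eq:prior} for $\pi$. For an arbitrary finitely supported prior, condition on $h_1$ and average.

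Lemma~\ref{lem:minimax} now gives maps $\chi_1^T,\dots,\chi_T^T$. With $\hat x_0=\xi$ and $\hat x_k=\chi_k^T(h_k)$, every scenario satisfies
\begin{equation}\label{eq:block}
\sum_{k=0}^{T-1}\|e_k\|^2+\|e_T\|_{P_N}^2\le\|e_0\|_{P_T}^2+\sum_{k=0}^{T-1}\mu_{T-k}\|\omega_k\|^2 .
\end{equation}

\emph{Step 3: averaging staggered blocks.}
Run $N$ estimators $\hat x^{(T)}$, $T=1,\dots,N$, all started at $\hat x_0$. The $T$th uses the maps $\chi^T$ on $[0,T]$. It then uses $\chi^N$ on $[T,T+N]$, $[T+N,T+2N]$, and so on, taking its latest estimate as the next guess $\xi$. Adding~\eqref{eq:block} over the blocks gives
\[
\sum_{k\ge0}\|e_k^{(T)}\|^2\le\|e_0\|_{P_T}^2+\sum_{k\ge0}\mu_{t(k,T)}\|\omega_k\|^2,
\]
where $t(k,T)\in\{1,\dots,N\}$ is congruent to $T-k$ modulo $N$. Define
\begin{equation}\label{eq:obs2}
\hat x_k=\frac1N\sum_{T=1}^N\hat x_k^{(T)} .
\end{equation}
For each $k$, the map $T\mapsto t(k,T)$ is a permutation. Convexity of $\|\cdot\|^2$ therefore gives the bound in (a). It suffices to store the $N$ current guesses, the last $N$ pairs $(u_k,y_k)$, and a counter for the start-up phase and for $k$ modulo $N$.

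\emph{Step 4: a plant containing a dense set of trees.}
Choose a countable family of trees that is dense among the trees of each depth and branching number. Enumerate the triples $(\zeta,k,\mathcal K)$, where $\zeta$ belongs to this family, $k$ is less than its depth, and $\mathcal K$ is a $k$-cluster. Choose $v\in\R^n$ at which all those seminorms $\varphi_i,\psi_i$ that are not identically zero are positive. This is possible because their kernels are proper subspaces.

To each triple in turn, assign an offset $o=\tau v$ and prescribe
\begin{equation}\label{eq:prescribe}
f^\star(o+x_k^a)=f_k^a,\qquad g^\star(o+x_k^a)=g_k^a,\qquad a\in\mathcal K .
\end{equation}
Within the cluster, \eqref{eq:class} holds by (T1). Only finitely many points were treated earlier. For $\tau$ large enough, \eqref{eq:class} also holds between old and new points for every nonzero seminorm. If a seminorm is identically zero, (T1) and (T3) make all prescribed values of that component zero. The prescriptions are thus consistent, and Lemma~\ref{lem:mcshane} extends them to $(f^\star,g^\star)\in\mathcal C$.

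\emph{Step 5: what an estimator for this plant implies.}
Let $\Vc_k(z)$ be the mean of $\frac12\|z^a-z^b\|^2$ over all ordered pairs $a\equiv_kb$, including $a=b$. This is the mean variance within the $k$-clusters, so $0\le\Vc_{k+1}\le\Vc_k$. Counting pairs gives $\Vc_k=(1-\frac1M)\Dc_k+\frac1M\Vc_{k+1}$ for $1\le k\le T$. Since $\Vc_0=\Vc_1$ and $\Dc_0=\Dc_1$, it follows that
\begin{equation}\label{eq:VD}
\Big(1-\frac1M\Big)\Dc_k\le\Vc_k\le\Dc_k,\qquad0\le k\le T .
\end{equation}

Take a tree of the countable family. Let $o_k^a$ be the offset of the $k$-cluster of $a$, with $o_T^a=0$, and put
\[
X_k^a=o_k^a+x_k^a,\qquad u_k^a=X_{k+1}^a-AX_k^a-Gf_k^a-E\omega_k^a .
\]
By~\eqref{eq:prescribe}, $X^a$ is a trajectory of the plant $(f^\star,g^\star)$ with input $u^a$ and disturbance $\omega^a$. By (T2), its input and output at time $k$ are constant on $(k+1)$-clusters.

Suppose that an estimator attains $(\mu,\nu)$ for this plant. Fix $j<T$, and apply the estimator to the trajectory $(X_k^a)_{k\ge j}$ with initial guess $o_j^a$. Its estimate of $X_k^a$ is constant on $k$-clusters. Hence its squared error, averaged over the leaves, is at least $\Vc_k(x_k)$. Averaging~\eqref{eq:hinf} and using (T3), we get
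\[
\sum_{k=j}^T\Vc_k(x_k)\le\nu\Vc_j(x_j)+\mu\sum_{k=j}^{T-1}\Vc_{k+1}(\omega_k).
\]
Both sides are continuous in $\zeta$, so this holds for all trees. Write $d_k=\Dc_k(x_k)$, $\Omega_k=\Dc_{k+1}(\omega_k)$, $\alpha=2\nu$ and $\beta=\mu M/(M-1)$. By~\eqref{eq:VD},
\begin{equation}\label{eq:tails}
\sum_{k=j}^Td_k\le\alpha d_j+\beta\sum_{k=j}^{T-1}\Omega_k,\qquad0\le j<T .
\end{equation}

\emph{Step 6: choice of the decision variables.}
Define the decreasing sequence
\[
\sigma_t=1+(2\alpha-1)(1-1/\alpha)^{t-1},\qquad t\ge1 .
\]
It satisfies $\sigma_1=2\alpha$ and $\sigma_t-\alpha(\sigma_t-\sigma_{t+1})=1$. The first condition in~\eqref{eq:Ndelta} gives $\sigma_N\le2$.

Multiply~\eqref{eq:tails} by $\sigma_T$ for $j=0$, and by $\sigma_{T-j}-\sigma_{T-j+1}$ for $1\le j<T$. For $k<T$, the multipliers with $j\le k$ add up to $\sigma_{T-k}$. The sum of these inequalities is therefore
\begin{equation}\label{eq:summed}
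\sum_{k=1}^{T-1}d_k+2\alpha d_T\le(\alpha-1)\sigma_Td_0+\beta\sum_{k=0}^{T-1}\sigma_{T-k}\Omega_k .
\end{equation}
Choose
\[
P_N=2\alpha\I,\qquad P_T=2\alpha^2\I\ \ (T<N),\qquad\mu_t=\beta\sigma_t+\frac1N .
\]
Since $\sigma_N\le2$ and $\sigma_T\le2\alpha$, we have $P_T\ge(2+(\alpha-1)\sigma_T)\I$ for all $T\le N$. Thus~\eqref{eq:Pi} and~\eqref{eq:summed} give, for every tree,
\begin{equation}\label{eq:margin}
\zeta^\top\Pi_T\zeta\ge\frac{S}{N},\qquad\text{where }S=d_0+\sum_{k=0}^{T-1}\Omega_k .
\end{equation}
Also $\sum_{t=1}^N\sigma_t\le N+2\alpha^2$, so $\bar\mu$ is at most the right side of~\eqref{eq:rate}.

\emph{Step 7: choice of the multipliers.}
Let $m_k=\Vc_k(x_k)$. From (T1), (T2), \eqref{eq:c} and~\eqref{eq:VD},
\[
m_0\le d_0,\qquad m_{k+1}\le c(m_k+\Omega_k),\qquad\Vc_k(f_k)+\Vc_k(g_k)\le c\,m_k .
\]
Hence $m_k\le c^kS$, and (T3) gives
\[
|\zeta|^2\le\big((1+c)(T+1)c^T+1\big)S\le K^NS .
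\]
By~\eqref{eq:margin}, every tree with $|\gamma|=1$ satisfies $\gamma^\top\Pi_T\gamma\ge1/(NK^N)$.

For any family $z$, $\Dc_k(z)$ is at most twice the mean of $\|z^a\|^2$. So the symmetric bilinear form $\Pi_T$ has norm, relative to $|\cdot|$, at most
\[
2\max\{2\alpha^2,\,2\alpha\beta+1\}\le18\nu(\nu+\mu).
\]
For two columns $\gamma,\gamma'$ of $\Gamma_{T\ell}$, the second condition in~\eqref{eq:Ndelta} now gives
\[
\gamma^\top\Pi_T\gamma'\ge\frac1{NK^N}-18\nu(\nu+\mu)\delta\ge0 .
\]
Thus $Z_{T\ell}=\Gamma_{T\ell}^\top\Pi_T\Gamma_{T\ell}$ is an admissible multiplier, and (b) follows.

\emph{Step 8: the limit.}
Part (a) gives $J\ge\mu^\star\ge\mu_{\rm opt}(f^\star,g^\star)$. If the last quantity is infinite, (c) follows. Otherwise, let an estimator attain $(\mu,\nu)$ for $(f^\star,g^\star)$. For large $N$, the choice $\delta=N^{-N}$ satisfies~\eqref{eq:Ndelta}. So~\eqref{eq:rate} gives $\limsup_NJ(N,N,N^{-N})\le\mu$. Taking the infimum over such $\mu$ completes the proof.
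\end{proof}

\section{Comments related to the proposed techniques}\label{sec:com}

\subsection{Case of linear outputs}
When $F=0$, the matrix $\mathbb C=[\,C\ \ D\,]$ is constant, and the observer of Theorem~\ref{thm:1} has a closed form.

\begin{corollary}\label{cor:lin}
Let $F=0$, $P>\I$ and $\mu>0$, and let the columns of $\mathbb N$ be a basis of $\ker\mathbb C$. The statements of Theorem~\ref{thm:1} are equivalent to the gain-free LMIs
\[
\mathbb N^\top\big(\mathbb A(\theta)^\top P\mathbb A(\theta)-\Xi\big)\mathbb N<0,\qquad\theta\in\operatorname{vert}\Theta_f .
\]
With $\dagger$ denoting the pseudoinverse, a suitable observer is
\begin{align*}
\begin{bmatrix}\bar x_k\\\bar\omega_k\end{bmatrix}&=\begin{bmatrix}\hat x_k\\0\end{bmatrix}+\Xi^{-1}\mathbb C^\top(\mathbb C\Xi^{-1}\mathbb C^\top)^\dagger(y_k-C\hat x_k),\\
\hat x_{k+1}&=A\bar x_k+Gf(\bar x_k)+E\bar\omega_k+u_k .
\end{align*}
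\end{corollary}

\begin{proof}
By convexity in $\theta$, the LMIs restate (ii). The point $(\bar x_k,\bar\omega_k)$ is the $\Xi$-orthogonal projection of $(\hat x_k,0)$ onto the affine space $\mathcal Y_{y_k}$. This projection is nonexpansive and fixes $(x_k,\omega_k)$. By (ii), \eqref{eq:diff} and compactness, $\Psi$ is Lipschitz on $\mathcal Y_{y_k}$ from $\|\cdot\|_\Xi$ to $\|\cdot\|_P$, with a uniform constant $\rho<1$. This gives~\eqref{eq:diss}.
\end{proof}

Output injection inside the nonlinearity is a known device~\cite{AK01,Ibrir}. The corollary shows that, for linear outputs and a common quadratic $V$, no other full-order structure does better.

\subsection{Case of independent process noise}
If the disturbance can excite every state without affecting the current measurement, the unknown constant $\nu$ in~\eqref{eq:rate} can be bounded in advance. A single LMI problem then bounds $\mu^\star$ from both sides.

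\begin{corollary}\label{cor:gap}
Suppose that $EW=\I$ and $DW=0$ for some matrix $W$. Let $\mu^\star<\mu_+<\infty$ and $\nu=\mu_+\|W\|^2$. If $M\ge2$ and~\eqref{eq:Ndelta} holds for $(\mu_+,\nu)$, then
\[
\frac{M-1}{M}\cdot\frac{J(N,M,\delta)-1/N}{1+8\nu^2/N}\le\mu^\star\le J(N,M,\delta).
\]
\end{corollary}

\begin{proof}
Let $\mu^\star<\mu<\mu_+$, and take an estimator of level $\mu$ for $(f^\star,g^\star)$. Start it one step earlier, with the fictitious data
\[
\hat x_{-1}=0,\qquad u_{-1}=\hat x_0-Gf^\star(0),\qquad y_{-1}=Fg^\star(0).
\]
These data and the true $x_0$ are generated by $x_{-1}=0$ and $\omega_{-1}=We_0$. The data do not depend on $e_0$, so~\eqref{eq:hinf} with $e_0=0$ forces the estimate at time $0$ to be $\hat x_0$. The new estimator thus attains $(\mu,\mu\|W\|^2)$, and hence $(\mu,\nu)$. Apply~\eqref{eq:rate} and let $\mu\downarrow\mu^\star$.
\end{proof}

\subsection{Case of absence of disturbances}
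Let $\omega=0$. By~\eqref{eq:diss}, each step of~\eqref{eq:obs1} multiplies $V(e_k)$ by at most $1-1/\lambda_{\max}(P)$. By~\eqref{eq:block}, each full block multiplies $\|e^{(T)}\|_{P_N}^2$ by at most $1-1/\lambda_{\max}(P_N)$, and its value at the start of the block bounds the squared errors inside the block. Both observers~\eqref{eq:obs1} and~\eqref{eq:obs2} therefore converge globally and exponentially.

\subsection{Implementation}
The extension in~\eqref{eq:obs1} can be replaced by a finite convex program. Measure distances in $\|\cdot\|_\Xi$, and let $\rho<1$ be a Lipschitz constant of $\Psi$ on the sets $\mathcal Y_y$. Choose $0<\tau\le1$ with $\rho(1+4\tau)<1$. Let $s_0=(\hat x_k,0)$, and let $d$ be its distance to the closed set $\mathcal Y_{y_k}$. If $d=0$, take $\hat x_{k+1}=\Psi(s_0)+u_k$. Otherwise, let $\mathcal N$ be a maximal $\tau d$-separated set of points of $\mathcal Y_{y_k}$ within distance $d/\tau$ of $s_0$. It has at most $(1+2/\tau^2)^{n+q}$ points, whatever the size of the error. By Lemma~\ref{lem:kirsz}, the constraints
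\[
\|\Psi(s)-z\|_P\le\rho\|s-s_0\|_\Xi,\qquad s\in\mathcal N,
\]
have a solution $z$. Put $\hat x_{k+1}=z+u_k$.

If $s\in\mathcal Y_{y_k}$ is within $d/\tau$ of $s_0$, comparison with its nearest point in $\mathcal N$ gives $\|\Psi(s)-z\|_P\le\rho(\|s-s_0\|_\Xi+2\tau d)$. Otherwise, comparison with a point of $\mathcal N$ within $2d$ of $s_0$ gives the bound $\rho(\|s-s_0\|_\Xi+4d)$. Both bounds are at most $\rho(1+4\tau)\|s-s_0\|_\Xi$, so~\eqref{eq:diss} holds for some $\varepsilon>0$.

Theorem~\ref{thm:2} is much more expensive. For $N=1$ and $M=2$, condition~\eqref{eq:pos} is the non-strict form of Theorem~\ref{thm:1}(ii). In general a tree has $M^N$ leaves, and the covers constructed above can be exponentially large in this number. The maps $\chi_k^T$ come from a compactness argument, and no regularity or efficient evaluation is claimed for them.

\section{Illustrative examples}\label{sec:ex}
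All examples are verified by hand. They are brought to the form~\eqref{eq:plant} as in Remark~\ref{rem:class}.

\subsection{Example 1: beyond a constant gain}
Consider the scalar plant
\[
x_{k+1}=f(x_k)+u_k+\omega_{1,k},\qquad y_k=g(x_k)+\omega_{2,k},
\]
where the slopes of $f$ lie in $[-\ell,\ell]$, $\ell\ge1$, and those of $g$ lie in $[1,2]$. A Luenberger gain valid for this class would need $|\ell-L|<1$ and $|\ell+L|<1$. No such gain exists, so $\mu_{\rm L}=\infty$.

By the Cauchy--Schwarz inequality, Theorem~\ref{thm:1}(ii) is equivalent to
\[
P\Big(\frac{\ell^2}{P-1+\mu}+\frac1\mu\Big)<1 .
\]
For $\mu>1+\ell^2$, this holds with $P$ slightly above $1$.

For a lower bound, take $f(x)=\ell x$, $g(x)=x$, $u=0$ and $\hat x_0=0$. With $\lambda=\ell+1/\ell$, the trajectories $x_k=\pm\lambda^k$ are generated by $\omega_{1,k}=x_k/\ell$ and $\omega_{2,k}=-x_k$. Both give $y=0$. Averaging~\eqref{eq:hinf} over the sign and letting $T\to\infty$ gives $\mu\ge\lambda^2/(1+\ell^{-2})=1+\ell^2$. Hence
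\[
\mu^\star=\mu_{\rm Q}=1+\ell^2,\qquad\mu_{\rm L}=\infty .
\]

\subsection{Example 2: beyond a quadratic Lyapunov function}
Let $\rho=\sqrt{0.95}$ and $y=0$, and consider
\[
x_{k+1}=\rho\begin{bmatrix}f(x_{1,k}-x_{2,k})\\x_{1,k}\end{bmatrix}+u_k+\omega_k,
\]
with slopes $\theta\in[0,1]$. Without disturbance, a difference $z$ of two states is mapped to $\rho(\theta(z_1-z_2),z_1)$. This map contracts the norm $\max\{|z_1|,|z_2|,|z_1-z_2|\}$ by the factor $\rho$. A copy of the plant is therefore an estimator of uniformly finite level, and $\mu^\star<\infty$.

If Theorem~\ref{thm:1}(ii) held, the slopes $0$ and $1$ would give
\[
V(2,1)>4\rho^2V(0,1),\qquad V(0,1)>\rho^2V(1,0),\qquad V(1,0)>\rho^2V(1,1).
\]
The parallelogram law $V(2,1)+V(0,1)=2V(1,1)+2V(1,0)$ would then imply $4\rho^2+1<2\rho^{-4}+2\rho^{-2}$. The left side is $4.8$ and the right side is below $4.4$. Thus $\mu_{\rm Q}=\infty$.

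Now place this plant side by side with that of Example~1. The resulting class has no constant Luenberger gain, whatever the Lyapunov function. It has no full-order observers satisfying Theorem~\ref{thm:1}(i) either. Nevertheless $\mu^\star<\infty$, so~\eqref{eq:LMI2} is feasible at a finite stage and its values converge to the optimum.

\subsection{Example 3: two trajectories do not determine $\mu^\star$}\label{sec:ex3}
Let $t\ge1$ be an integer and $d=9t$. The state is $x=(z,v)\in\R^d\times\R$, and, apart from the additive input,
\[
z_{k+1}=(\omega_k,z_{1,k},\dots,z_{d-1,k}),\qquad v_{k+1}=f(z_k),\qquad y_k=v_k,
\]
where $|f(z)-f(z')|\le\|z-z'\|_1$. Take two trajectories with the same input and the same outputs before time $T\ge1$. Then $\Delta v_k=0$ for $k<T$, and $|\Delta v_T|^2\le d\|\Delta z_{T-1}\|^2$. Each disturbance value stays in $z$ for $d$ steps. Hence
\[
\sum_{k=0}^T\|\Delta x_k\|^2\le2d\Big(\sum_{k=0}^{T-1}|\Delta\omega_k|^2+\|\Delta x_0\|^2\Big).
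\]
So the two-trajectory analogue of~\eqref{eq:hinf} holds at level $2d$. We show that $\mu^\star\ge d^2/162$.

By Hoeffding's inequality, a Hamming ball of radius $2t$ contains at most a fraction $e^{-t}$ of $\{\pm1\}^{8t}$. A greedy choice gives $2^t$ words at mutual $\ell_1$ distance at least $4t$. Label them by $b\in\{\pm1\}^t$. Start with $x_0=\hat x_0=0$, and let $\omega$ be one of these words followed by zeros. At the times $8t+j-1$, $j=1,\dots,t$, the whole word is stored in $z$.

Use one input for all words, acting only on $z$, to move the states of different times $k<9t$ far apart. Prescribe $f(z_k)=0$ for $k<8t$, and $f(z_{8t+j-1})=2t\,b_j$. These values satisfy the Lipschitz bound, so Lemma~\ref{lem:mcshane} extends them.

For uniformly distributed $b$, the outputs before time $8t+j$ are independent of $b_j$, while $v_{8t+j}=2t\,b_j$. Every estimator thus has mean error energy at least $4t^3$, against disturbance energy $8t$. Therefore $\mu^\star\ge t^2/2=d^2/162$.

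\section{Conclusion}\label{sec:con}
For discrete-time plants with slope-bounded nonlinearities and arbitrary known inputs, the optimal worst-case $\mathcal H_\infty$ level over all strictly causal estimators is the limit of finite LMI problems. A single plant of the class shows that this limit cannot be improved. For a common quadratic Lyapunov function, vertex LMIs with slope-dependent gains are necessary and sufficient among all full-order observers. It remains open which subclasses admit small exact trees, and how to evaluate the multi-step observers efficiently.

\end{document}
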